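# Subquadratic Matérn Kernel Embeddings and Approximate Solvers without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral kernel embeddings rely on a ridge parameter $\lambda$ large enough to make the statistical dimension small. We show that the Laplace kernel, and every Matérn kernel of fixed smoothness, needs no ridge at all. Let $c>0$ be a small constant depending on the smoothness, and take any $n$ points in dimension at most $n^c$ with pairwise distances between $2^{-n^c}$ and $2^{n^c}$. For every $\lambda\ge0$ and $\epsilon\ge n^{-c}$, we compute an implicit $(1\pm\epsilon)$ spectral approximation of $K+\lambda I$ in $O(n^{1.63})$ arithmetic operations, and one of its inverse in $O(n^{1.82})$. No assumption on the spectrum is made. High-accuracy kernel interpolation then takes nearly quadratic time, which is optimal under SETH.

We also show that smoother kernels behave differently. For the polynomial and Gaussian kernels in dimension $O(\log n)$, constant-accuracy kernel ridge regression with a small ridge is as hard as solving general sparse linear systems of polynomial condition number.

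## 1. Introduction

Kernel regression, kriging and scattered data interpolation all require solving a linear system in an $n\times n$ kernel matrix $K$. In high dimension, the standard way to accelerate this with a guarantee is to replace $K$ by a matrix of rank close to the statistical dimension $s_\lambda=\mathbf{tr}(K(K+\lambda I)^{-1})$. Woodruff & Zandieh (2020) compute such a replacement for the polynomial and Gaussian kernels by adaptively sampling tensor product features.

This approach gives nothing when $s_\lambda$ is comparable to $n$, as it is for interpolation and for regression with very little noise. In that regime $K$ is dense, has full rank and may be severely ill-conditioned.

### 1.1 Problem Definition

Let $x_1,\dots,x_n\in\mathbb R^d$ have kernel matrix $K$, and write $K_\lambda=K+\lambda I$. We call $Z^\top Z$ an *$(\epsilon,\lambda)$-spectral approximation* of $K$ if
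$$(1-\epsilon)K_\lambda\preceq Z^\top Z+\lambda I\preceq(1+\epsilon)K_\lambda .\tag{1}$$
We call $\hat\alpha$ an *$\epsilon$-solution* of $K_\lambda\alpha=y$ if $\|\hat\alpha-\alpha\|_{K_\lambda}\le\epsilon\|\alpha\|_{K_\lambda}$, where $\|u\|_M^2=u^\top Mu$. For $\lambda=0$, this means that the kernel interpolant is recovered with relative error $\epsilon$ in the reproducing kernel norm.

At $\lambda=0$ the matrix $Z$ has at least $n^2$ entries. We therefore ask for an implicit representation that supports multiplication by $Z$ and $Z^\top$.

> **P:** *For which kernels can one compute a spectral approximation and an $\epsilon$-solution in time $n^{2-\Omega(1)}$, for every $\lambda\ge0$ and in dimension beyond $\log n$, without assumptions on the spectrum of $K$?*

The Matérn kernel of smoothness $\nu>0$ is
$$k_\nu(x,y)=c_\nu\int_0^\infty t^{-\nu-1}e^{-1/(2t)}e^{-t\|x-y\|_2^2/2}\,dt,\qquad c_\nu=\frac{2^{-\nu}}{\Gamma(\nu)}.\tag{2}$$
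The case $\nu=1/2$ is the Laplace kernel $e^{-\|x-y\|_2}$. Other bandwidths correspond to rescaling the data.

### 1.2 Our Results

We answer **(P)** positively for the Matérn family.

**Theorem 1.** *For every $\nu>0$ there is $c>0$ with the following property. Let $K$ be the matrix of $k_\nu$ on $n$ points of $\mathbb R^d$ whose pairwise distances lie in $[1/\Lambda,\Lambda]$. Let $\lambda\ge0$ and $\epsilon\in(0,1/2]$, and assume that $d$, $\log_2\Lambda$ and $1/\epsilon$ are at most $n^c$. With probability $1-O(1/n)$, a randomized algorithm produces:*

1. *in time $O(n^{1.63})$, a representation of a matrix $Z$ satisfying (1), such that $Z$ and $Z^\top$ can be applied in time $O(n^{1.63})$;*
2. *in time $O(n^{1.82})$, a representation of a symmetric matrix $H$ with $(1-\epsilon)K_\lambda^{-1}\preceq H\preceq(1+\epsilon)K_\lambda^{-1}$, which can be applied in time $O(n^{1.82})$.*

*In particular, $Hy$ is an $\epsilon$-solution for every $y$.*

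Using $H$ as a preconditioner also settles the exponent for high accuracy.

**Corollary 2.** *Under the assumptions of Theorem 1 on $d$ and $\Lambda$, for every $\lambda\ge0$ and $\delta\in(0,1/2]$, a $\delta$-solution can be computed with $n^2$ kernel evaluations and $O(n^2\log(1/\delta))$ further operations. Under the randomized Strong Exponential Time Hypothesis (SETH), time $n^{2-\Omega(1)}$ is impossible already for $\lambda=0$, $d=\log^2n$ and $\log(1/\delta)=O(\log^3n)$.*

For the two kernels studied by Woodruff & Zandieh (2020), we show that **(P)** contains the general problem of sparse linear systems.

**Theorem 3.** *Fix a constant $C$. Let $A$ be an invertible integer matrix with $N$ nonzero entries, and let $g\neq0$ be an integer vector. Assume that their entries, and $\|A^{-1}\|$, are at most $N^C$ in absolute value. Let $q$ be odd with $3\le q\le\log_2N+2$.*

*For each of the two kernels below, a randomized reduction builds $n=O(qN)$ points in dimension $d=O(N^{4/q}\log N)$, an index $i_0$ and a ridge $\lambda>0$, in time $\widetilde O(nd)$. With probability $1-O(1/N)$, every $\frac12$-solution of $K_\lambda\alpha=\mathbf e_{i_0}$ yields $A^{-1}g$ up to Euclidean error $N^{-C}$, in $O(n)$ further operations.*

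1. *For the polynomial kernel $\langle x,y\rangle^q$, the points are unit vectors and $\lambda=n^{-O(1)}$.*
2. *For the Gaussian kernel $e^{-\|x-y\|_2^2/2}$, the points lie in the unit ball, their distances are at least $n^{-O(q)}$, and $\lambda=n^{-O(q^2)}$.*

Taking $q\approx\log_2N$ gives $d=O(\log n)$, and the Gaussian instances then satisfy all the assumptions that Theorem 1 places on the data. Taking $q$ constant gives dimension $n^\eta$, for any fixed $\eta>0$, with $\lambda\ge1/\mathrm{poly}(n)$ for both kernels. So part 2 of Theorem 1, for either kernel, would give a subquadratic solver for sparse systems of polynomial condition number. No such solver is known (see Peng & Vempala, 2021; Bafna & Vyas, 2021).

**Scope.** Running times count operations on real numbers, and we do not analyze rounding errors. The constant $c$ is small, and the exponents rely on fast rectangular matrix multiplication. We make no claim about practical speed.

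### 1.3 Prior Work

Recursive Nyström sampling (Musco & Musco, 2017), oblivious tensor sketches (Ahle et al., 2020) and adaptive feature sampling (Woodruff & Zandieh, 2020; 2022) write down about $ns_\lambda$ numbers or more. The hashing method of Zandieh et al. (2020) has cost growing with $n/\lambda$. Dereziński et al. (2025) solve regularized systems in time $\widetilde O(n^2+s_\lambda^\omega)$, where $\omega$ is the matrix multiplication exponent.

At $\lambda=0$ we have $s_\lambda=n$. The best earlier bound we know in the setting of Theorem 1 is then that of dense inversion, $n^{\omega+o(1)}$, even for constant accuracy. A recent preprint gives $\omega\le9/4$ (OpenAI, 2026); we do not use it.

In fixed dimension, nearly linear algorithms are known for Matérn-type kernels (Schäfer et al., 2021) and for Sobolev interpolation (Fefferman et al., 2016). Their bounds grow at least exponentially with $d$.

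Backurs et al. (2017) and Alman et al. (2020) prove quadratic lower bounds for high-accuracy kernel computations, and the lower bound in Corollary 2 adapts the argument of the former. Fernández et al. (2019) prove lower bounds for algorithms that can only query kernel entries, whereas our algorithm reads the coordinates. Theorem 3 concerns constant accuracy and unrestricted algorithms. It is in the spirit of the completeness results of Kyng & Zhang (2017) for structured linear systems.

### 1.4 Our Techniques

With a unit ridge and a normalized kernel, $K_\lambda\succeq I$ and $\mathbf{tr}(K_\lambda)=O(n)$. Our main step recovers both properties without a ridge. We construct a quickly applicable matrix $B$ such that $K_\lambda\succeq B^{-1}$ and $\mathbf{tr}(BK_\lambda)$ is almost linear in $n$.

To build $B$, we project the data to constant dimension and cover the image by a tree of slightly overlapping cells. Each cell carries a few smooth functions of the *original* coordinates, and $y^\top By$ is the cheapest way to represent $y$ with these functions. The overlap lets us glue any such representation into a smooth interpolant. Gluing in the projected space avoids constants exponential in $d$. A single projection is controlled only in expectation, but averaging the *inverses* from $O(\log n)$ projections gives a spectral inequality.

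This construction draws on spill trees (Liu et al., 2004), multi-resolution covariance models (Katzfuss, 2017), extension by random partitions of unity (Lee & Naor, 2005), and the representation of isotropic kernels by projections (Matheron, 1973).

Next we need fast multiplication by a spectral approximation of $K$. As in the sampler of Woodruff & Zandieh (2020), we process tensor product features one mode at a time, treating the prefix adaptively and sketching the suffix. We keep about $\sqrt n$ heavy prefix directions, as in the tensor-train SVD (Oseledets, 2011), and $B$ determines which directions are heavy. For the other directions, a suffix sketch with about $\sqrt n$ rows suffices. The resulting features are outer products of two short vectors, so they can be aggregated by matrix multiplication. This last idea appears in Nüsken & Ziegler (2004) and Karppa et al. (2016).

For the lower bound, we place points on low-degree curves so that the only linear dependence among their tensor powers encodes the solution of the sparse system. The Gaussian case follows by shrinking the data, which is the flat limit studied by Barthelmé & Usevich (2021).

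## 2. Preliminaries

We write $\pm X\preceq Y$ for $-Y\preceq X\preceq Y$, and $\circ$ for the entrywise product. The Gaussian kernel matrices $[G_t]_{il}=e^{-t\|x_i-x_l\|^2/2}$ satisfy $G_t\circ G_{t'}=G_{t+t'}$. We assume $\Lambda\ge2$ and set $m=\lfloor\nu\rfloor$.

A *product vector* is a vector $u_1\otimes\cdots\otimes u_q\in(\mathbb R^b)^{\otimes q}$, stored through its factors. The partial trace over the modes $i,\dots,q$ is denoted $\mathbf{Tr}_{\ge i}$. It preserves the order $\preceq$.

Fix an integer $p\ge2$, to be chosen at the end. A quantity is *mild* if it is at most
$$C_p\,n^{C/p}\,\big(d\log(n\Lambda)/\epsilon\big)^{C_p},$$
where $C$ depends only on $\nu$, and $C_p$ only on $\nu$ and $p$. We write $a\lesssim a'$ if $a/a'$ is mild. "With high probability" means with failure probability $\lesssim n^{-10}$.

Elementary functions and sampling of standard random variables have unit cost, and a $w\times w$ symmetric eigendecomposition costs $O(w^3)$.

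Le Gall & Urrutia (2018) show that a matrix product with dimensions $w,w,w^k$, in any order, costs $w^{\omega(k)+o(1)}$, where $\omega(2)\le3.251640$ and $\omega(1.5)\le2.796537$. Splitting into blocks gives $\omega(1.6)\le\omega(1.5)+0.1$. Hence a product with dimensions $w,w,n$ costs
$$\lesssim n^{1.626}\ \text{ if }w\lesssim\sqrt n,\qquad\qquad\lesssim n^{1.811}\ \text{ if }w\lesssim n^{5/8}.\tag{3}$$

## 3. Algorithm and Analysis

**Algorithm 1** MATÉRN SOLVER
**input:** $x_1,\dots,x_n$, $\lambda$, $\epsilon$. **output:** $Z$, $H$.

1. Build $O(\log n)$ independent overlapping trees, and the matrix $B$ of Lemma 6.
2. Approximate $K$ by $\widehat K=\sum_jw_j\Phi_j^\top\Phi_j$, where each $\Phi_j$ has product columns (Lemma 7).
3. For each $j$, find $Y_j$ with $w_j\Phi_jB\Phi_j^\top\preceq Y_jY_j^\top$, using Lemma 5.
4. Let $Z$ be the vertical concatenation of the matrices SPLIT$(\sqrt{w_j}\Phi_j,Y_j)$.
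5. Sketch the matrices $\sqrt{w_j}\Phi_j$ to an explicit matrix $\widehat Z$ with about $n^{5/8}$ rows.
6. Let $H$ be Chebyshev iteration for $Z^\top Z+\lambda I$, preconditioned by $\widehat Z^\top\widehat Z+2\gamma B^{-1}$, where $\gamma$ is about $n^{3/8}$.

### 3.1 A Preconditioner from Overlapping Trees

For a large constant $C_1=C_1(\nu)$, set
$$L=\lceil\log_2\Lambda\rceil+1,\quad D=n^{20/p},\quad W=C_1(d+1)^{m+1}(L+1),\quad\zeta=\frac1{2p(L+1)}.$$
For $j=0,\dots,L$, set $\sigma_j=2^{-j}$ and $\rho_j=\sigma_j/(2DW)$.

**Definition 3.1 (Overlapping tree).** Draw $\Pi\in\mathbb R^{p\times d}$ with i.i.d. standard normal entries. For each $j$, draw an independent, uniformly shifted grid of side $\rho_j$ in $\mathbb R^p$. For a cell $Q$ of this grid, let $Q^+$ be $Q$ enlarged by $\zeta\rho_j$ on every side.

A *node* of level $j$ is a sequence $v=(Q_0,\dots,Q_j)$, with one cell from each of the grids $0,\dots,j$, such that
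$$X_v=\{x_i:\Pi x_i\in Q_0^+\cap\dots\cap Q_j^+\}$$
is nonempty. Its ancestors are its prefixes, including $v$ itself. The nodes of level $L$ are the leaves. Each node has an arbitrary center $c_v\in X_v$ and carries the functions
$$\psi_{v,\alpha}(x)=\sigma_j^\nu\,e^{-\|z\|^2/2}\frac{z^\alpha}{\sqrt{\alpha!}},\qquad z=\frac{x-c_v}{\sigma_j},\quad\alpha\in\mathbb N^d,\ |\alpha|\le m.$$

Lemma 4 shows that each leaf $\ell$ contains a single point $x_{i(\ell)}$. Define $B_\Pi$ by letting $y^\top B_\Pi y$ be the minimum of $\sum a_{v,\alpha}^2+\sum_\ell e_\ell^2$ subject to
$$\sum_{v\text{ ancestor of }\ell}\ \sum_\alpha a_{v,\alpha}\psi_{v,\alpha}(x_{i(\ell)})+\sqrt\lambda\,e_\ell=y_{i(\ell)}\quad\text{for every leaf }\ell.\tag{4}$$

**Lemma 4.** *With high probability, every node of level $j$ has $\operatorname{diam}X_v\le\sigma_j/W$, and every point lies in at most $n^{1/p}$ leaves. In that case $\lambda B_\Pi\preceq n^{1/p}I$, and $B_\Pi$ can be set up and applied in time $\lesssim n$.*

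*Proof.* For a fixed $x\neq0$ we have $\Pr[\|\Pi x\|_\infty<\|x\|/D]\le D^{-p}=n^{-20}$. Take a union bound over all differences of data points. Since $Q_j^+$ has side at most $2\rho_j$, we get $\operatorname{diam}X_v\le2D\rho_j=\sigma_j/W$. At level $L$ this is less than $1/\Lambda$, so the leaves are singletons.

Fix $\Pi$ and $i$. For each level and coordinate, $\Pi x_i$ lies in two enlarged intervals with probability $2\zeta$, and otherwise in one. These events are independent. The number $n_i$ of leaves containing $x_i$ therefore satisfies
$$\mathbb E\,n_i^{20p}\le(1+2\zeta\,2^{20p})^{p(L+1)}\le\exp(2^{20p}).$$
Markov's inequality gives $\Pr[n_i>n^{1/p}]=O(n^{-20})$.

Let $E$ be the matrix that copies $y_i$ to the leaves containing $x_i$. Let $V_v$ have entry $\psi_{v,\alpha}(x_{i(\ell)})$ in row $\ell$ and column $\alpha$ if $\ell$ is below $v$, and zero otherwise. The formula for minimum norm solutions gives
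$$B_\Pi=E^\top T^{-1}E,\qquad T=\lambda I+\sum_vV_vV_v^\top\succeq(\lambda+\sigma_L^{2\nu})I.$$
Hence $\lambda B_\Pi\preceq E^\top E\preceq n^{1/p}I$.

**Runtime:** The sets $X_v$ have total size $\lesssim n$ and are found by sorting. Let $T_v$ be $\lambda I+\sum_uV_uV_u^\top$, summed over the subtree of $v$ and restricted to its leaves. For an internal node, $T_v$ is the block diagonal matrix formed by its children, plus $V_vV_v^\top$, which has rank at most $(d+1)^m$. We apply the Woodbury formula from the leaves upward. Preparing or applying $T_v^{-1}$ costs a mild factor times the number of leaves below $v$, so the total is $\lesssim n$. ∎

From now on all trees are assumed to satisfy Lemma 4. We first show that smooth functions are cheap to represent.

**Lemma 5.** *For every $t>0$, one can compute in time $\lesssim n$ linear functionals $a_{v,\alpha}$ with the following properties. Each is a combination of derivatives of order at most $m$ at the centers of the ancestors of $v$. For every $f\in C^{m+1}(\mathbb R^d)$, the vector $y=(f(x_i))_i$ satisfies*
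$$y^\top B_\Pi y\le\sum_{v,\alpha}a_{v,\alpha}(f)^2 .$$
*If moreover $\sup|\partial^\beta f|\le Mt^{|\beta|/2}$ for all $|\beta|\le m+1$, then $|a_{v,\alpha}(f)|\lesssim M\max(1,t)^{\nu/2}$.*

*Proof.* If $t>\sigma_L^{-2}$, set $a_{\ell,0}=\sigma_L^{-\nu}f(c_\ell)$ at the leaves and set all other coefficients to zero. Otherwise let $j_0$ be the first level with $\sigma_{j_0}^{-2}\ge t$, so that $\sigma_{j_0}^{-2}\le4\max(1,t)$. We use no node of level less than $j_0$.

Let $v$ have level $j$. For any smooth $F$, there is a unique $h\in\operatorname{span}_\alpha\psi_{v,\alpha}$ whose derivatives of order at most $m$ at $c_v$ agree with those of $F$. It equals $e^{-\|z\|^2/2}$ times the degree $m$ Taylor polynomial of $e^{\|z\|^2/2}F(c_v+\sigma_jz)$ at $z=0$. Put
$$s=\max_{|\beta|\le m}\sigma_j^{|\beta|}|\partial^\beta F(c_v)|,\qquad A_0=C(d+1)^m .$$
The coefficients of $h$ are at most $A_0s\sigma_j^{-\nu}$, and its partial derivatives of order $m+1$ are at most $A_0s\sigma_j^{-m-1}$ everywhere.

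Going down from level $j_0$, let $h_v$ be this approximation to the residual $f-\sum h_u$, where $u$ runs over the proper ancestors of $v$. The center of a leaf is its data point, so (4) holds with $e=0$. This proves the first inequality.

Along a fixed path, let $M_j$ bound the derivatives of order $m+1$ of the residual after level $j$. At level $j_0$ we have $s\le M$, so $M_{j_0}\le(1+A_0)M\sigma_{j_0}^{-m-1}$.

For $j>j_0$, the incoming residual vanishes to order $m$ at the parent's center, which is within distance $2\sigma_j/W$ of $c_v$. Taylor's theorem gives
$$s\le\frac{2\sqrt d}{W}M_{j-1}\sigma_j^{m+1}.$$
Therefore $M_j\le(1+2A_0\sqrt d/W)M_{j-1}\le(1+\frac1{L+1})M_{j-1}$, and so $M_j\le eM_{j_0}$. Since $m+1>\nu$, every coefficient is
$$\lesssim M(\sigma_j/\sigma_{j_0})^{m+1}\sigma_j^{-\nu}\le M\sigma_{j_0}^{-\nu}.$$
The recursion is linear in $f$ and takes mild time per node. ∎

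The next lemma is the converse: a vector that is cheap on all the trees has a small kernel norm.

**Lemma 6.** *There is a mild $\kappa$ such that, with high probability, $\kappa$ times the average of $O(\log n)$ independent copies of $B_\Pi$ is a matrix $B$ with $K_\lambda^{-1}\preceq B$.*

*Proof.* **Gluing.** Convolve the indicator of each cell $Q$ of grid $j$ with a smooth nonnegative bump of mass one and radius $\zeta\rho_j$. This gives a partition of unity $(\chi_Q)$ with $\chi_Q$ supported in $Q^+$. It satisfies $\sum_Q|\partial^\beta\chi_Q|\le C_{p,\beta}(\zeta\rho_j)^{-|\beta|}$, and the sum equals $1$ for $\beta=0$.

For a node $v=(Q_0,\dots,Q_j)$, put $\chi_v=\prod_l\chi_{Q_l}$. In each term of the Leibniz rule, at most $|\beta|$ factors are differentiated, and each of the others sums to $1$. Thus
$$\sum_{v\text{ of level }j}|\partial^\beta\chi_v|\le C_{p,\beta}\Big(\frac{L+1}{\zeta\rho_j}\Big)^{|\beta|}.\tag{5}$$

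Take the optimal solution of (4). Multiply the equation of leaf $\ell$ by $\chi_\ell(\Pi x_i)$, and sum over the leaves containing $x_i$. Summing out the finer partitions of unity gives
$$y_i=\sum_{v,\alpha}a_{v,\alpha}\chi_v(\Pi x_i)\psi_{v,\alpha}(x_i)+\sqrt\lambda\sum_{\ell:\,i(\ell)=i}\chi_\ell(\Pi x_i)e_\ell .$$
Let $[\Gamma_j]_{il}=\sum_v\chi_v(\Pi x_i)\chi_v(\Pi x_l)$, summed over the nodes of level $j$. View $\psi_{v,\alpha}$ as its vector of values on the data. The Taylor expansion of the Gaussian kernel about $c_v$ shows that $\sum_\alpha\psi_{v,\alpha}\psi_{v,\alpha}^\top\preceq\sigma_j^{2\nu}G_{\sigma_j^{-2}}$. By Cauchy–Schwarz, for every $u\in\mathbb R^n$,
$$(u^\top y)^2\le(y^\top B_\Pi y)\cdot u^\top\Big(\lambda I+\sum_j\sigma_j^{2\nu}G_{\sigma_j^{-2}}\circ\Gamma_j\Big)u.\tag{6}$$

**Bounding $\Gamma_j$.** Let $s=\lceil\nu+p/2\rceil$ and $z_i=\Pi x_i/\rho_j$, and define
$$[R_j]_{il}=\int_{\mathbb R^p}\frac{\cos\langle\xi,z_i-z_l\rangle}{(1+\|\xi\|^2)^s}\,d\xi .$$
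For a unit vector $(b_v)$ indexed by the nodes of level $j$, put $F(z)=\sum_vb_v\tilde\chi_v(z)$, where $\tilde\chi_v(z)=\chi_v(\rho_jz)$. Each $\tilde\chi_v$ is supported in a cube of volume at most $2^p$, and
$$|\partial^\beta F|^2\le\Big(\sum_v|\partial^\beta\tilde\chi_v|\Big)\Big(\sum_vb_v^2|\partial^\beta\tilde\chi_v|\Big).$$
By (5), $\sum_{|\beta|\le s}\|\partial^\beta F\|_{L^2}^2\le C_p((L+1)/\zeta)^{2s}$. This bound does not involve $D$, so it is mild.

Fourier inversion, Cauchy–Schwarz and Plancherel's theorem now give $(\sum_iu_iF(z_i))^2\lesssim u^\top R_ju$. Maximizing over $(b_v)$ shows that $\Gamma_j\preceq\kappa_1R_j$ for a mild $\kappa_1\ge1$. Put
$$K^\Pi=\lambda I+\sum_j\sigma_j^{2\nu}G_{\sigma_j^{-2}}\circ R_j .$$
By (6) and the Schur product theorem,
$$(u^\top y)^2\le\kappa_1(y^\top B_\Pi y)(u^\top K^\Pi u).\tag{7}$$

**The expectation.** The matrix $K^\Pi$ is defined for every $\Pi$, and we take its unconditional expectation. Since $\Pi$ is Gaussian, $\mathbb E\cos\langle\xi,z_i-z_l\rangle=[G_{\|\xi\|^2/\rho_j^2}]_{il}$. Polar coordinates and the inequality $t^{p/2-1}(1+t)^{-s}\le(1+t)^{-\nu-1}$ give
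$$\mathbb ER_j\preceq C_p\int_0^\infty\frac{G_{t/\rho_j^2}\,dt}{(1+t)^{\nu+1}}=C_p\rho_j^{-2\nu}\int_0^\infty\frac{G_t\,dt}{(\rho_j^{-2}+t)^{\nu+1}}.$$
We have $\rho_j^{-2}\ge\sigma_j^{-2}\ge1$, so
$$\sigma_j^{2\nu}G_{\sigma_j^{-2}}\circ\mathbb ER_j\preceq C_p(2DW)^{2\nu}\int_1^\infty t^{-\nu-1}G_t\,dt .$$
By (2), the last integral is at most $(\sqrt e/c_\nu)K$. Hence $\mathbb EK^\Pi\preceq\kappa_2K_\lambda$ for a mild $\kappa_2$.

**Averaging inverses.** Let $S=K_\lambda^{-1/2}K^\Pi K_\lambda^{-1/2}/\kappa_2$ and $X=(I+S)^{-1}$. Then $0\preceq X\preceq I$. Also $X\succeq(3I-S)/4$, so $\mathbb EX\succeq I/2$. By Lemma 11 in Appendix A, the average of $O(\log n)$ independent copies of $X$ is at least $I/4$ with high probability.

Finally, take $u=(K_\lambda+K^\Pi/\kappa_2)^{-1}y$ in (7). Since $u^\top K^\Pi u\le\kappa_2u^\top y$, this gives
$$K_\lambda^{-1/2}XK_\lambda^{-1/2}=(K_\lambda+K^\Pi/\kappa_2)^{-1}\preceq\kappa_1\kappa_2B_\Pi .$$
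Averaging proves the lemma with $\kappa=4\kappa_1\kappa_2$. ∎

### 3.2 Adaptive Sketching of Tensor Product Features

We first express the Matérn kernel through tensor products. The proof is in Appendix B.

**Lemma 7.** *There are mild $J,q,b$, scales $t_j>0$, weights $0<w_j\lesssim\max(1,t_j)^{-\nu}$, and maps $\phi_j:\mathbb R^d\to(\mathbb R^b)^{\otimes q}$ for $j\in[J]$, with the following properties.*

1. *Each $\phi_j(x)$ is a product vector. For $|\beta|\le m+1$, the derivative $\partial^\beta\phi_j(x)$ is a sum of mildly many product vectors, computable in mild time, and has norm $\lesssim t_j^{|\beta|/2}$.*
2. *If $\Phi_j$ has columns $\phi_j(x_i)$, then $\widehat K=\sum_jw_j\Phi_j^\top\Phi_j$ satisfies $\pm(\widehat K-K)\preceq\frac\epsilon{10}K$.*

Our oblivious primitive is a sequential form of the recursive sketch of Ahle et al. (2020); see also Ma & Solomonik (2022). The *chain sketch of width $k$* is defined by
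$$S_{q+1}=1,\qquad S_i=\Omega_i(I_b\otimes S_{i+1}),$$
where each $\Omega_i$ has $k$ rows and all entries are independent and uniform in $\{\pm1/\sqrt k\}$. Thus $S_i$ acts on the modes $i,\dots,q$. Applying all the $S_i$ to the suffixes of $n$ product vectors takes $q$ matrix products with dimensions at most $k,bk,n$.

**Lemma 8.** *Let $A$ be a fixed matrix with columns in $\mathbb R^h\otimes(\mathbb R^b)^{\otimes q}$, and let $\eta\in(0,1]$. Assume that $q$, $1/\eta$ and the logarithms of all dimensions are mild. Put $\Delta=A^\top(I\otimes S_1^\top S_1)A-A^\top A$. There is a mild $k_0$ such that the following hold with high probability.*

1. *If $k\ge k_0$, then $\pm\Delta\preceq\eta A^\top A+\frac{k_0}k\|A\|_F^2I$.*
2. *Let $\theta\ge1$. If $\|A\|\le1$, $\|A\|_F\le\theta$, $\|\mathbf{Tr}_{\ge i}(AA^\top)\|\le\theta$ for all $i\in[q]$, and $k\ge k_0\theta$, then $\|\Delta\|\le\eta$.*

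The proof is in Appendix C. Part 1 needs a width of about $\|A\|_F^2$, while part 2 needs only its square root. The next algorithm enforces the hypothesis of part 2.

**Algorithm 2** SPLIT
**input:** $\Phi$ with product columns; $Y$ with $\|Y\|_F^2\le\mu$, whose columns are sums of at most $R$ product vectors.

1. Set $w=\lceil\sqrt{R\mu}\rceil$ and $\mathcal V_0=\mathbb R$. Draw a chain sketch of width $\lceil k_0w\rceil$.
2. For $t=1,\dots,q$:
   - Compress $E_t=\mathbf{Tr}_{\ge t+1}(YY^\top)$ to the subspace $\mathcal V_{t-1}\otimes\mathbb R^b$, and diagonalize it.
   - Let $\mathcal V_t$ be the span of the top $w$ eigenvectors, or of all of them if there are fewer. Let the remaining eigenvectors be the rows of $U_t$.
   - Set $Z^{(t)}=(U_t\otimes S_{t+1})\Phi$, storing each column as an outer product.
3. Return the concatenation $Z$ of $Z^{(1)},\dots,Z^{(q)}$ and the coordinates of $\Phi$ in an orthonormal basis of $\mathcal V_q$.

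**Lemma 9.** *Suppose that $\Phi$ has $n$ columns, $Y$ has $\lesssim n$ columns, $1\le\mu\lesssim n$, and $R,q,b,1/\eta$ are mild. Let $M\succ0$ be a fixed matrix with $\Phi^\top\Phi\preceq M$ and $\Phi M^{-1}\Phi^\top\preceq YY^\top$. With high probability, Algorithm 2 returns $Z$ with $\pm(Z^\top Z-\Phi^\top\Phi)\preceq\eta M$. Constructing $Z$, and applying $Z$ or $Z^\top$, each take time $\lesssim n^{1.626}$.*

*Proof.* Put $A=\Phi M^{-1/2}$ and $A_t=(U_t\otimes I)A$. The row spaces of the matrices $U_t\otimes I$, together with $\mathcal V_q$, form an orthogonal decomposition of $(\mathbb R^b)^{\otimes q}$. The component in $\mathcal V_q$ is kept exactly. It therefore suffices to sketch each $A_t$ with error $\eta/q$.

We apply part 2 of Lemma 8 with $\theta=w$. Clearly $\|A_t\|\le1$ and $\|A_t\|_F^2\le\mu\le w^2$. It remains to bound the partial traces.

Fix $i>t$ and a column $y$ of $Y$. The factors of its product terms on the modes $t+1,\dots,i-1$ span a space of dimension at most $R$. Let $(f_r)$ be an orthonormal basis of that space. After reordering modes, $y=\sum_ry_r\otimes f_r$, and Cauchy–Schwarz gives
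$$yy^\top\preceq R\sum_ry_ry_r^\top\otimes f_rf_r^\top\preceq R\Big(\sum_ry_ry_r^\top\Big)\otimes I .$$
Trace out the modes $i,\dots,q$ and sum over the columns. This gives $\mathbf{Tr}_{\ge i}(YY^\top)\preceq R\,E_t\otimes I$.

The compression of $E_t$ has trace at most $\mu$, and $U_t$ omits its top $w$ eigenvectors. Hence $\|U_tE_tU_t^\top\|\le\mu/w$. Since $AA^\top\preceq YY^\top$, we conclude that
$$\|\mathbf{Tr}_{\ge i}(A_tA_t^\top)\|\le R\mu/w\le w .$$

**Runtime:** For each of the $\lesssim n$ product vectors in $\Phi$ and $Y$, we maintain the coordinates of the projection of its prefix onto $\mathcal V_t$. A column of $Y$ contributes $F\Gamma F^\top$ to the compression of $E_t$. Here $F$ has at most $wb$ rows and holds the prefix coordinates of the column's terms, and $\Gamma$ is the $R\times R$ Gram matrix of their suffixes. So forming the compression, updating the coordinates and sketching the suffixes are matrix products covered by (3). The eigendecompositions cost $\lesssim n^{1.5}$.

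Column $i$ of $Z^{(t)}$ has the form $l_i\otimes r_i$, with both factors of dimension $\lesssim\sqrt n$. Applying $Z^{(t)}$ to $u$ amounts to computing $\sum_iu_il_ir_i^\top$. Applying its transpose to a matrix $C$ amounts to computing all $Cr_i$ and then all $l_i^\top Cr_i$. Both are covered by (3). ∎

### 3.3 Proof of Theorem 1

Condition on the events of Lemmas 4 and 6. All sketches below are drawn independently of the trees.

**The embedding.** Fix $j$, and apply Lemma 5 with $t=t_j$ to $f=\langle u,\phi_j(\cdot)\rangle$, for an arbitrary unit vector $u$. This gives
$$\Phi_jB_\Pi\Phi_j^\top\preceq\sum_{v,\alpha}a_{v,\alpha}(\phi_j)\,a_{v,\alpha}(\phi_j)^\top,\qquad\|a_{v,\alpha}(\phi_j)\|^2\lesssim\max(1,t_j)^\nu .$$
Collect these vectors over all the trees, scaled by $\sqrt{w_j}$ and by the square root of the tree's weight in $B$. We obtain a matrix $Y_j$ with $\lesssim n$ columns, each a sum of mildly many product vectors, such that
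$$w_j\Phi_jB\Phi_j^\top\preceq Y_jY_j^\top,\qquad\|Y_j\|_F^2\lesssim n.\tag{8}$$
By Lemmas 6 and 7, the hypotheses of Lemma 9 hold for $\sqrt{w_j}\Phi_j$ with $M=2K_\lambda$. Take $\eta=\epsilon/(20J)$ and sum over $j$. Then $\pm(Z^\top Z-K)\preceq\frac\epsilon5K_\lambda$, and the cost is $\lesssim n^{1.626}$.

**The solver.** Let $r=\lceil n^{5/8}\rceil$. Let $\widehat Z$ be the concatenation of chain sketches of width $r$ applied to the matrices $\sqrt{w_j}\Phi_j$. Apply part 1 of Lemma 8 to $\sqrt{w_j}\Phi_jB^{1/2}$, whose squared Frobenius norm is $\lesssim n$ by (8). For some $\gamma\lesssim n/r$, this gives
$$\pm(\widehat Z^\top\widehat Z-\widehat K)\preceq\tfrac12\widehat K+\gamma B^{-1}.$$
By Lemma 4, $\|\lambda B\|$ is mild, so we may also assume $\gamma\ge1$ and $\gamma B^{-1}\succeq\lambda I$. By Lemma 6, $B^{-1}\preceq K_\lambda$. Hence $P=\widehat Z^\top\widehat Z+2\gamma B^{-1}$ satisfies
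$$\tfrac13K_\lambda\preceq P\preceq5\gamma K_\lambda .$$

With $B'=B/(2\gamma)$, the Woodbury formula reads
$$P^{-1}=B'-B'\widehat Z^\top(I+\widehat ZB'\widehat Z^\top)^{-1}\widehat ZB'.$$
Computing $B'\widehat Z^\top$ costs $\lesssim nr$. Computing $\widehat Z$, and forming and inverting the middle matrix, costs $\lesssim n^{1.811}$ by (3). After that, each application of $P^{-1}$ costs $\lesssim nr$.

Run $O(\sqrt\gamma\log(1/\epsilon))$ steps of Chebyshev iteration for $Z^\top Z+\lambda I$ with preconditioner $P$. This defines a fixed symmetric operator $H$ that is spectrally within a factor $1\pm\epsilon/5$ of $(Z^\top Z+\lambda I)^{-1}$, and thus within $1\pm\epsilon$ of $K_\lambda^{-1}$. Applying $H$ costs
$$\lesssim n^{3/16}\cdot n^{1.626}=n^{1.8135}.$$

Finally, choose $p$ large and then $c$ small, so that every mild factor above is $O(n^{0.003})$. This gives the stated running times and failure probability. ∎

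We prove Corollary 2 in Appendix D.

## 4. Hardness for the Polynomial and Gaussian Kernels

In this section $P$ denotes a bound of the form $N^{O(1)}$, which may change from line to line. Note that $2^{O(q)}\le P$.

**Lemma 10.** *In the setting of Theorem 3, one can construct $n=O(qN)$ unit vectors in dimension $O(N^{4/q}\log N)$, and an index $i_0$, such that the following holds with probability $1-O(1/N)$. If $\Phi$ has columns $x_i^{\otimes q}$, there is a vector $z$ with $\Phi z=0$, $z_{i_0}=1$, $\|z\|\le P$ and*
$$\|\alpha-\alpha_{i_0}z\|\le P\|\Phi\alpha\|\quad\text{for all }\alpha.\tag{9}$$
*Each entry of $A^{-1}g$ is a known entry of $z$ times a known factor of magnitude at most $P$. At least three entries of $z$ have magnitude at least $1/P$.*

*Proof.* **A system of bounded degree.** Start from $Ax-\tau g=0$. Give each nonzero coefficient its own copy of its variable, and link consecutive copies by equalities. Evaluate each row through partial sums, and set the last partial sum to zero.

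The result is an integer matrix $M$ with $O(N)$ rows and columns and entries at most $P$. It has at most three nonzeros in each row and between one and three in each column. Let $\xi^*$ be its null vector with $\tau=1$, and let $e_0$ index the first copy of $\tau$. Then $\|\xi^*\|\le P$. Summing the errors along the chains and using $\|A^{-1}\|\le P$ gives
$$\|\xi-\xi_{e_0}\xi^*\|\le P\|M\xi\|\quad\text{for all }\xi.\tag{10}$$

**Nearly orthogonal monomials.** The *block* of a column $e$ consists of $e$ and the rows in its support. Color all rows and columns greedily with $O(1)$ colors, so that distinct indices in equal or intersecting blocks receive different colors.

Give each color its own set of $O(N^{4/q}\log N)$ coordinates. Assign each index $a$ a normalized random sign vector $u_a$ on the coordinates of its color. By Hoeffding's inequality, with probability $1-O(1/N)$, all distinct pairs have inner product at most $N^{-2/q}$ in absolute value.

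For a multiset $\pi$ of $q$ indices from a single block, let $s_\pi$ be the normalized symmetrization of $\bigotimes_{a\in\pi}u_a$. Two such tensors are orthogonal unless their color counts agree. If the counts agree and the multisets share an index, the coloring forces the multisets to be equal. If the counts agree and no index is shared, the inner product is a product of $q$ inner products of distinct vectors, so it is at most $N^{-2}$.

There are $O(Nq^3)$ multisets. For large $N$, the Gram matrix of the $s_\pi$ therefore lies between $I/2$ and $2I$.

**One curve for each column.** Let column $e$ have support $a_1,\dots,a_k$, where $k\le3$. Let $\ell_1,\dots,\ell_k$ be the Lagrange basis for the nodes $-1,\dots,-k$, and let $\ell_0(t)=\prod_{j=1}^k(t+j)$. Put $n_e=k(q-1)+2$ and $t_i=i/n_e$ for $i\in[n_e]$.

Together with $-1,\dots,-k$, this gives $kq+2$ nodes. For each node $t$, let $\beta(t)=1/\prod_{t'\ne t}(t-t')$, with the product over the other nodes. All these weights have magnitude between $2^{-O(q)}$ and $2^{O(q)}$. They are the weights of a divided difference, so $\sum_t\beta(t)f(t)=0$ whenever $\deg f\le kq$.

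Since $q$ is odd, there are real numbers $c_j$ with $c_j^q=-M_{a_j,e}/\beta(-j)$. Define the curve
$$\gamma_e(t)=\ell_0(t)u_e+\sum_{j=1}^kc_j\ell_j(t)u_{a_j}.$$
For now, take the dataset to be all the points $\gamma_e(t_i)$. The divided difference identity gives
$$\sum_i\beta(t_i)\gamma_e(t_i)^{\otimes q}=\sum_jM_{a_j,e}\,u_{a_j}^{\otimes q}.\tag{11}$$
So the vector with entries $\xi^*_e\beta(t_i)$ is in the null space of $\Phi$. Let $z$ be its multiple with $z_{i_0}=1$, where $i_0=(e_0,1)$.

**There is no other near dependence.** Let $\delta=\|\Phi\alpha\|$. The coefficients of $\Phi\alpha$ in the family $(s_\pi)$ are $O(\delta)$. A multiset containing the column $e$ receives a contribution only from the curve $\gamma_e$. Every product of at most $q$ of the $|c_j|$ is at least $1/P$. Therefore
$$\Big|\sum_i\alpha_{e,i}\,\ell_0(t_i)f(t_i)\Big|\le P\delta\tag{12}$$
whenever $f$ is a product of $q-1$ of the polynomials $\ell_0,\dots,\ell_k$.

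These polynomials are a fixed basis of the polynomials of degree at most $k$. Hence (12) also holds for every $f$ of degree at most $k(q-1)$ with coefficients of size $2^{O(q)}$. For $i\neq1$, the choice $f(t)=\prod_{i'\notin\{1,i\}}(t-t_{i'})$ gives
$$\Big|\frac{\alpha_{e,i}}{\beta(t_i)}-\frac{\alpha_{e,1}}{\beta(t_1)}\Big|\le P\delta .$$
Put $\xi_e=\alpha_{e,1}/\beta(t_1)$. Then $\alpha$ is within $P\delta$ of the vector $(\xi_e\beta(t_i))$. By (11) and $\|\Phi\|\le P$, we get $\|M\xi\|\le P\delta$. Now (10) proves (9).

The $n_{e_0}\ge4$ entries of $z$ on the curve $\gamma_{e_0}$ have magnitude at least $1/P$. Finally, $1\le\|\gamma_e(t_i)\|^q\le P$, so normalizing the points rescales the columns of $\Phi$ by polynomial factors. This preserves all the claims. ∎

**Proof of Theorem 3.** Let $\alpha^*=K_\lambda^{-1}\mathbf e_{i_0}$ and $h=\|\alpha^*\|_{K_\lambda}^2$. Then $1/h$ is the minimum of $\alpha^\top K_\lambda\alpha$ subject to $\alpha_{i_0}=1$.

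A $\frac12$-solution $\hat\alpha$ has $\hat\alpha_{i_0}=\hat\alpha^\top K_\lambda\alpha^*\ge h/2$ and $\|\hat\alpha\|^2_{K_\lambda}\le9h/4$. So $\alpha'=\hat\alpha/\hat\alpha_{i_0}$ satisfies
$$\alpha'^\top K_\lambda\alpha'\le9\min_{\alpha_{i_0}=1}\alpha^\top K_\lambda\alpha.\tag{13}$$

*Polynomial kernel.* Testing (13) with $z$ gives $\|\Phi\alpha'\|^2\le9\lambda\|z\|^2$. By (9), $\|\alpha'-z\|\le P\sqrt\lambda$. A sufficiently small inverse polynomial $\lambda$ proves part 1.

*Gaussian kernel.* Draw a standard normal vector $a$. With probability $1-O(n^{-2})$, all $|\langle a,x_i\rangle|$ lie in $[n^{-3},n]$. Put $y_i=x_i/\langle a,x_i\rangle$, and redefine $\Phi$ and $z$ for these points. The conclusions of Lemma 10 persist with $P=n^{O(q)}$. Since $\langle a,y_i\rangle=1$, contracting $\Phi z=0$ with $a$ gives
$$\sum_iz_iy_i^{\otimes l}=0\quad\text{for every }l\le q.$$

Take the dataset $\delta y_1,\dots,\delta y_n$, with $\delta=n^{-C'q}$ and $\lambda=\delta^{2q+2}$. Let $F=\operatorname{diag}(e^{-\delta^2\|y_i\|^2/2})$, whose diagonal entries lie in $[1/2,1]$. The Taylor expansion of the kernel gives
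$$\alpha^\top K\alpha=\sum_{l\ge0}\frac{\delta^{2l}}{l!}\Big\|\sum_i(F\alpha)_i\,y_i^{\otimes l}\Big\|^2 .$$
For the test vector $F_{i_0i_0}F^{-1}z$, all terms with $l\le q$ vanish. The right side of (13) is thus at most $n^{O(q)}\delta^{2q+2}$.

Keeping only the term $l=q$ on the left side gives $\|\Phi F\alpha'\|\le n^{O(q)}\delta$. By (9), $F\alpha'/F_{i_0i_0}$ is within $n^{O(q)}\delta$ of $z$. A large enough constant $C'$ gives the required accuracy.

For the separation, apply (9) to $\alpha=\mathbf e_i-\mathbf e_l$. Since $z$ has three entries of magnitude at least $n^{-O(q)}$, the left side is at least $n^{-O(q)}$. Hence $\|y_i^{\otimes q}-y_l^{\otimes q}\|\ge n^{-O(q)}$, and so $\|\delta y_i-\delta y_l\|\ge n^{-O(q)}$. ∎

## References

- Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P., and Zandieh, A. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
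- Alman, J. and Williams, R. Probabilistic polynomials and Hamming nearest neighbors. *FOCS*, 2015.
- Alman, J., Chu, T., Schild, A., and Song, Z. Algorithms and hardness for linear algebra on geometric graphs. *FOCS*, 2020.
- Backurs, A., Indyk, P., and Schmidt, L. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NeurIPS*, 2017.
- Bafna, M. and Vyas, N. Optimal fine-grained hardness of approximation of linear equations. *ICALP*, 2021.
- Barthelmé, S. and Usevich, K. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 2021.
- Beylkin, G. and Monzón, L. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.*, 2010.
- Dereziński, M., Musco, C., and Yang, J. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.
- Fefferman, C., Israel, A., and Luli, G. K. Fitting a Sobolev function to data, I–III. *Rev. Mat. Iberoam.*, 2016.
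- Fernández, M., Woodruff, D. P., and Yasuda, T. Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. *ICML*, 2019.
- Karppa, M., Kaski, P., and Kohonen, J. A faster subquadratic algorithm for finding outlier correlations. *SODA*, 2016.
- Katzfuss, M. A multi-resolution approximation for massive spatial datasets. *J. Amer. Statist. Assoc.*, 2017.
- Kyng, R. and Zhang, P. Hardness results for structured linear systems. *FOCS*, 2017.
- Le Gall, F. and Urrutia, F. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. *SODA*, 2018.
- Lee, J. R. and Naor, A. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
- Liu, T., Moore, A., Gray, A., and Yang, K. An investigation of practical approximate nearest neighbor algorithms. *NeurIPS*, 2004.
- Ma, L. and Solomonik, E. Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. *NeurIPS*, 2022.
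- Matheron, G. The intrinsic random functions and their applications. *Adv. Appl. Probab.*, 1973.
- Musco, C. and Musco, C. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
- Nüsken, M. and Ziegler, M. Fast multipoint evaluation of bivariate polynomials. *ESA*, 2004.
- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
- Oseledets, I. V. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
- Peng, R. and Vempala, S. Solving sparse linear systems faster than matrix multiplication. *SODA*, 2021.
- Schäfer, F., Sullivan, T. J., and Owhadi, H. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 2021.
- Trefethen, L. N. and Weideman, J. A. C. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
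- Woodruff, D. P. and Zandieh, A. Near input sparsity time kernel embeddings via adaptive sampling. *ICML*, 2020.
- Woodruff, D. P. and Zandieh, A. Leverage score sampling for tensor product matrices in input sparsity time. *ICML*, 2022.
- Zandieh, A., Nouri, N., Velingker, A., Kapralov, M., and Razenshteyn, I. Scaling up kernel ridge regression via locality sensitive hashing. *AISTATS*, 2020.

## A. Matrix Concentration

**Lemma 11.** *Let $X_r$ be independent positive semidefinite $N\times N$ matrices with $\|X_r\|\le R$, and let $M=\sum_r\mathbb EX_r$. For $\eta\in(0,1]$, with probability at least $1-\delta$,*
$$\pm\Big(\sum_rX_r-M\Big)\preceq\eta M+\frac{CR\log(2N/\delta)}\eta I .$$

This is the matrix Bernstein inequality (Tropp, 2012), applied after conjugating by $(M+\beta I)^{-1/2}$ with $\beta=CR\log(2N/\delta)/\eta^2$. The conjugated summands have norm at most $R/\beta$, and their total variance is at most $R/\beta$.

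We also use the bound for Rademacher series from the same paper. For $h\times N$ matrices $A_j$ and independent uniform signs $g_j$,
$$\Pr\Big[\Big\|\sum_jg_jA_j\Big\|^2>2\sigma^2\ell\Big]\le(h+N)e^{-\ell},\qquad\sigma^2=\max\Big\{\Big\|\sum_jA_j^\top A_j\Big\|,\Big\|\sum_jA_jA_j^\top\Big\|\Big\}.\tag{14}$$

## B. Proof of Lemma 7

For $t\ge t_*=2\Lambda^2\ln(2n)$, diagonal dominance gives $G_t\succeq I/2$. By (2), $K\succeq\Omega(t_*^{-\nu})I$. It is therefore enough to approximate every entry of $K$ within some $\delta$ with $\ell:=\log(1/\delta)=O(\log(nd\Lambda/\epsilon))$.

**A sum of Gaussians.** Following Beylkin & Monzón (2010), substitute $t=e^u$ in (2). At distance $r$ the integrand becomes
$$F(u)=c_\nu\exp(-\nu u-e^{-u}/2-r^2e^u/2).$$
On the strip $|\operatorname{Im}u|<\pi/3$, it is analytic and bounded by $c_\nu\exp(-\nu\operatorname{Re}u-e^{-\operatorname{Re}u}/4)$, uniformly in $r$.

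For a function that is analytic and decaying in a strip of half-width $a$, with $L^1$ norm at most $M$ on horizontal lines, the trapezoidal rule of step $h$ has error at most $2M/(e^{2\pi a/h}-1)$ (Trefethen & Weideman, 2014, Theorem 5.1). Take $h=\Theta(1/\ell)$ and truncate to $|u|\le O(\ell)$. This gives $J=O(\ell^2)$ Gaussians with total error at most $\delta/2$. Their weights are
$$w_j=hc_\nu t_j^{-\nu}e^{-1/(2t_j)}=O(\max(1,t_j)^{-\nu}),$$
and they sum to at most $2$.

**Product features for one Gaussian.** Let $h'=1/\sqrt{C\ell}$. Let $\pi_l\propto e^{-l^2h'^2/2}$ be a probability distribution on the integers with $|l|\le\lceil h'^{-2}\rceil$, and put $\vartheta(z)=\sum_l\pi_l\cos(lh'z)$. Then $|\vartheta|\le1$ everywhere. Poisson summation gives
$$|\vartheta(z)-e^{-z^2/2}|\le\delta':=O(e^{-C\ell/2})\qquad\text{for }|z|\le\pi/h'.$$

Given $t=t_j$, set $\tau_a=t2^{-a}$ for $a\in[E]$ and $\tau_{E+1}=\tau_E$, so that $\sum_a\tau_a=t$. Choose $E=O(\ell)$, the same for all $j$, so that $\sqrt{\tau_E}\Lambda\le\pi/h'$. We claim that
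$$\Big|\prod_a\vartheta(\sqrt{\tau_a}\,z)-e^{-tz^2/2}\Big|=O(E\delta')\qquad\text{for }|z|\le\Lambda .$$
If $\sqrt{\tau_1}|z|\le\pi/h'$, every factor is accurate. Otherwise some $a$ has $\sqrt{\tau_a}|z|\in(\pi/(\sqrt2h'),\pi/h']$. That factor is $O(\delta')$, and so is $e^{-tz^2/2}$. This proves the claim.

Multiplying over the $d$ coordinates gives error $O(dE\delta')\le\delta/4$ for large $C$. Each factor $\vartheta(\sqrt\tau(x-y))$ is the inner product of two unit vectors
$$\big(\sqrt{\pi_l}\cos(lh'\sqrt\tau x),\ \sqrt{\pi_l}\sin(lh'\sqrt\tau x)\big)_l$$
of dimension $b=O(\ell)$. Let $\phi_j$ be the tensor product of these $q=d(E+1)$ vectors. All frequencies are $O(\sqrt{\ell t_j})$, so the Leibniz rule gives the claims about derivatives. ∎

## C. Proof of Lemma 8

**One step.** Let a matrix $A'$ consist of vertically stacked blocks $A_1,\dots,A_s$. Let $\Omega$ be a $k\times s$ matrix of independent signs divided by $\sqrt k$, acting on the block index. Define $\sigma^2$ as in (14), and let $\ell$ be a large constant times the logarithm of the product of $n$ and all the dimensions. We claim that for $\eta'\in(0,1]$, with high probability,
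$$\pm\big(A'^\top(\Omega^\top\Omega\otimes I)A'-A'^\top A'\big)\preceq\eta'A'^\top A'+\frac{C\sigma^2\ell^2}{\eta'k}I.\tag{15}$$

The sketched Gram matrix is the average of $k$ independent copies of $F^\top F$, where $F=\sum_jg_jA_j$ and $\mathbb EF^\top F=A'^\top A'$. Replace $F$ by zero whenever $\|F\|^2>2\sigma^2\ell$. By (14), this has probability at most $1/(skn^{12})$ for each copy. Since $\|F\|^2\le s\sigma^2$ always holds, the truncation changes the mean by at most $\sigma^2/k$ in norm. Lemma 11 with $R=2\sigma^2\ell/k$ now gives (15).

We use (15) at each of the $q$ steps, conditioning on the earlier ones. Set $\eta'=\eta/(8q)$ and $k_0=C'q^2\ell^2/\eta^2$.

**Part 1.** Apply (15) to the current matrix reshaped into one column. This shows that each step multiplies the squared Frobenius norm by at most $1+2\eta'$. So $\sigma^2\le2\|A\|_F^2$ at every step. In general, if $\sigma^2\le\bar\sigma^2$ at every step, iterating (15) gives
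$$\pm\Delta\preceq\frac\eta2A^\top A+O\Big(\frac{q^2\ell^2\bar\sigma^2}{\eta k}\Big)I.\tag{16}$$
Taking $\bar\sigma^2=2\|A\|_F^2$ proves part 1.

**Part 2.** Just before $\Omega_i$ is applied, the current matrix is $A'=(I\otimes S_{i+1})A$. Its blocks are indexed by mode $i$ together with the output of $S_{i+1}$. Part 1 gives
$$\Big\|\sum_jA_j^\top A_j\Big\|=\|A'\|^2\le2+k_0\theta^2/k\le3\theta .$$

Now reshape $A$ into a matrix $F$ whose column index consists of $\mathbb R^h$ and the modes before $i$. Its row index consists of the original column index and the modes $i,\dots,q$. Then
$$F^\top F=\mathbf{Tr}_{\ge i}(AA^\top),\qquad\sum_jA_jA_j^\top=F^\top(I\otimes S_{i+1}^\top S_{i+1})F .$$
Part 1, applied to $F$, bounds the norm of the second matrix by $2\theta+k_0\theta^2/k\le3\theta$. So (16) holds with $\bar\sigma^2=3\theta$. Since $k\ge k_0\theta$, we get $\|\Delta\|\le\eta$. ∎

## D. Proof of Corollary 2

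**Upper bound.** Form $K$, and compute $H$ from Theorem 1 with $\epsilon=1/2$. Starting from zero, iterate $\alpha\leftarrow\alpha+H(y-K_\lambda\alpha)$. Each step costs $O(n^2)$ and halves the error in the $K_\lambda$-norm.

**Lower bound.** Under SETH, computing the minimum Hamming distance $h$ between two sets $U,V\subset\{0,1\}^d$ of total size $n$ requires time $n^{2-o(1)}$ when $d=\log^2n$ (Alman & Williams, 2015). After sorting, we may assume that all the points are distinct. Scale them by $R=C\sqrt d\log n$.

Write $k_\nu(r)$ for the kernel value at distance $r$. It is decreasing, and it is $\Theta(r^{\nu-1/2}e^{-r})$ for $r\ge1$. For large $C$ we therefore have $\|K-I\|\le n^{-2}$ and
$$k_\nu(R\sqrt j)\ge n^3k_\nu(R\sqrt{j+1})\qquad\text{for all }j\in[d].$$

Block inversion gives $[K^{-1}]_{UV}=-K_{UU}^{-1}K_{UV}[K^{-1}]_{VV}$. Both $K_{UU}^{-1}\mathbf 1$ and $[K^{-1}]_{VV}\mathbf 1$ have all their entries in $[1/2,2]$. Hence
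$$\tfrac14k_\nu(R\sqrt h)\le-\mathbf 1_U^\top K^{-1}\mathbf 1_V\le4n^2k_\nu(R\sqrt h).$$
For large $n$, these intervals are well separated as $h$ varies. So a $\delta$-solution of $K\alpha=\mathbf 1_V$ determines $h$ once $\log(1/\delta)\ge C'R\sqrt d$, and $R\sqrt d=O(\log^3n)$. ∎
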